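# Sharp Nash Gap Bounds For Best Response Learning In Potential Games With First-Order Payoff Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankins, Certório, Jeng and Martins proved Nash equilibrium learning under first-order payoff modifications for δ-passive dynamics with no best response component. We determine how far this conclusion extends, in potential games, when such a component is present. If agents best respond at rate $\alpha$ to payoffs smoothed at rate $\mu$, the long-run Nash gap of δ-passive dynamics is at most $\kappa L$. Here $\kappa=1-\big(\frac{\alpha+\mu}{2\mu}\big)^{\alpha/(\mu-\alpha)}$, and $L$ is the total variation Lipschitz constant of the excess payoffs on the limit set. For all $\alpha,\mu>0$, this constant is optimal over games of arbitrary size. We construct smooth games in which it is nearly attained from an open set of initial states, whichever well-behaved continuous rule accompanies best response. If $L$ is measured on the whole simplex, five strategies attain the bound up to an absolute factor, which tends to one as $\alpha/\mu\to0$.

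## I. Introduction

Evolutionary dynamics describe how a large population revises its strategies in response to payoffs. In potential games, both best response and the well-behaved continuous rules lead to Nash equilibria [1]. Agents, however, often see payoffs through a first-order filter that represents averaging, anticipation or delay [2], [3].

Hankins et al. [4] analyzed such filters by combining counterclockwise dissipativity [5] with δ-passivity [2], [6]. Their dynamics add a best response component of weight $\alpha\ge0$ to a continuous rule, but their theorem gives convergence to Nash equilibria only for $\alpha=0$. The later Lyapunov theorems of [7] are also stated for continuous rules.

We show that the restriction $\alpha=0$ cannot be dropped, and we find what replaces it when the filtered payoffs come from a game. Nash learning extends to $\alpha>0$ in the first two cases of [4, Theorem 1]. In the third case, pure smoothing, it can fail for every $\alpha>0$ and every well-behaved rule, and Theorems 1 and 2 give matching bounds on the failure. The examples are nongeneric, but they also rule out a uniform convergence time for generic games.

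With no continuous rule, the dynamics are a Frank–Wolfe flow with momentum. An upper bound of order $\alpha/\mu$ is therefore to be expected from standard estimates for averaged gradients [8], although continuous versions of this flow can reach exact stationarity [9]. The closest counterexample is that of Anagnostides et al. [10] for follow the regularized leader, where a coordinate has positive current payoff and negative cumulative payoff. Our examples hide a profitable strategy in a similar way, but with memory that may fade arbitrarily fast. They also draw on Shapley polygons [11] and on the flat spiral potential of Palis and de Melo [12].

**Notation:** A prime denotes transposition, $e_i$ is the $i$-th unit vector, and $[a]_+=\max\{a,0\}$. We use $\|v\|=\frac12\sum_i|v_i|$, which gives total variation distance on the simplex, and write $d$ for the associated distance between sets.

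## II. Framework and Evolutionary Dynamics

We adopt the model of [4]. The population state lies in $\mathbb X=\{x\in\mathbb R^n_{\ge0}:\sum_ix_i=1\}$, and the best responses to a payoff vector $p$ form the set $\mathfrak B(p)=\arg\max_{x\in\mathbb X}x'p$. A rule is a locally Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R_{\ge0}^{n\times n}$, with net flows
$$\mathcal V_i(x,p)=\sum_j\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big).$$
All rules in this paper are **well-behaved**, meaning that
$$\mathcal V(x,p)\ne0\implies p'\mathcal V(x,p)>0,\tag{PC}$$
$$\mathcal V(x,p)=0\iff x\in\mathfrak B(p).\tag{NS}$$
For weights $\alpha,\beta\ge0$, not both zero, the state is Lipschitz in time and satisfies, almost everywhere,
$$\dot x\in\alpha\big(\mathfrak B(p)-x\big)+\beta\mathcal V(x,p).\tag{EDIM}$$

**Example 1.** Impartial pairwise comparison (IPC) rules have $\mathcal T_{ij}=\psi_j(p_j-p_i)$. Separable excess payoff target (SEPT) rules have $\mathcal T_{ij}=\psi_j(p_j-x'p)$. In both classes, $\psi_j$ is positive at positive arguments and zero elsewhere. We call a nonzero conic combination of such rules an **IPC–SEPT hybrid**. These hybrids are well-behaved and include every example rule in [4].

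## III. Payoff Mechanism And Nash Gap

A Lipschitz map $\mathcal F:\mathbb X\to\mathbb R^n$ is a **potential game**, with potential $f$, if $\int_0^T\mathcal F(x)'\dot x\,dt=f(x(T))-f(x(0))$ along all Lipschitz paths. The first-order modification of $u=\mathcal F(x)$ in [4] is
$$\dot s=u-\mu s,\qquad s(0)=0,\qquad p=\gamma(s+\nu u),\qquad \mu>0.$$
Its static gain $\gamma(\nu+\mu^{-1})$ is assumed nonnegative there. Zero gain makes every state an equilibrium of the stationary game, and a positive gain can be absorbed into $\mathcal F$. We therefore take the gain to be one, which gives
$$\dot p=\mu(u-p)+\gamma\nu\,\dot u.\tag{1}$$
The case $\gamma\nu=0$ is **smoothing**, and in that case $s(0)=0$ means $p(0)=0$. A *solution* is a solution of (EDIM) and (1) on $[0,\infty)$. Solutions exist but need not be unique.

**Definition 1.** The **excess payoffs** and the **Nash gap** are
$$\hat{\mathcal F}_j(x)=\mathcal F_j(x)-x'\mathcal F(x),\qquad\Gamma(x)=\max_j\hat{\mathcal F}_j(x).$$
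For $\mathbb S\subset\mathbb X$, let $L(\mathbb S)$ be the least $L\ge0$ such that $|\hat{\mathcal F}_j(x)-\hat{\mathcal F}_j(y)|\le L\|x-y\|$ for all $j$ and all $x,y\in\mathbb S$.

The Nash equilibria are the zeros of $\Gamma\ge0$. A **restricted equilibrium** is a state at which all strategies in use have equal payoffs. We write $\Omega$ for the set of accumulation points of $x(t)$ as $t\to\infty$.

## IV. System-theoretic Passivity Conditions

**Assumption 1.** The (EDIM) is δ-passive, that is, $\inf_{T>0}\int_0^T\dot p'\dot x\,dt>-\infty$ for every Lipschitz input $p$ and every resulting state trajectory. Moreover, $\mathcal F$ is a potential game and
$$\gamma\nu\,(y-x)'\big(\mathcal F(y)-\mathcal F(x)\big)\le0,\qquad x,y\in\mathbb X.\tag{2}$$

**Remark 1.** These are the hypotheses of [4, Theorem 1], specialized to games. A game is counterclockwise dissipative exactly when it is a potential game [5, Theorem 1]. Each uniform traversal of a segment $[x,y]$ in unit time, in either direction, adds $(y-x)'(\mathcal F(y)-\mathcal F(x))$ to $\int\dot u'\dot x\,dt$, so the three cases of that theorem amount to (2). The (EDIM) is δ-passive when $\beta=0$, and for IPC–SEPT hybrids whose IPC functions are nondecreasing [6, Theorem 2].

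The next proposition is the dissipation argument of [4], included for completeness.

**Proposition 1.** Under Assumption 1, every solution has $\int_0^\infty|\gamma\nu\,\dot u'\dot x|\,dt<\infty$, and each of its accumulation points $(x,p)$ satisfies $x\in\mathfrak B(p)$.

**Proof:** Almost everywhere, $p'\dot x$ equals
$$\rho(x,p):=\alpha\big(\max_ip_i-p'x\big)+\beta p'\mathcal V(x,p).$$
This function is nonnegative and locally Lipschitz, and it vanishes exactly when $x\in\mathfrak B(p)$. By (1),
$$\int_0^T\big(\mu\rho-\gamma\nu\,\dot u'\dot x\big)dt=\mu f(x(T))-\mu f(x(0))-\int_0^T\dot p'\dot x\,dt.$$
The right side is bounded above, and $-\gamma\nu\,\dot u'\dot x\ge0$ by (2). Both terms on the left are therefore integrable. Since $(x,p)$ is bounded and Lipschitz, Barbălat's lemma gives $\rho\to0$. $\square$

## V. Main Results

Put $r=\alpha/\mu$ and define
$$\kappa(r)=1-\Big(\frac{1+r}2\Big)^{r/(1-r)},\qquad\kappa(1)=1-e^{-1/2}.$$
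Then $\kappa(0)=0$, $\kappa(r)\sim r\ln2$ as $r\to0$, and $\kappa(r)\to1$ as $r\to\infty$. This constant enters through the identity
$$\max_{t\in\mathbb R}K(t)=1-\kappa(r),\qquad K(t):=\int_0^\infty\mu e^{-\mu s}e^{-\alpha|t-s|}ds.\tag{3}$$
To verify it for $0<\alpha\ne\mu$, note that $\dot K=\mu(e^{-\alpha|t|}-K)$ and that $K$ increases for $t\le0$. For $t\ge0$,
$$K(t)-e^{-\alpha t}=\frac\alpha{\mu-\alpha}\Big(e^{-\alpha t}-\frac{2\mu}{\mu+\alpha}e^{-\mu t}\Big).$$
The maximum is thus $e^{-\alpha t}$ at the time when $e^{(\mu-\alpha)t}=2/(1+r)$. The case $\alpha=\mu$ follows by continuity, and the case $\alpha=0$ is trivial.

### A. Upper bound

**Theorem 1.** Under Assumption 1, the following hold for every solution and any $p(0)$.

- **(a)** If $\gamma\nu\ne0$, then $\Gamma(x(t))\to0$.
- **(b)** If $\gamma\nu=0$, then $\Omega$ consists of restricted equilibria and
$$\limsup_{t\to\infty}\Gamma(x(t))\le\kappa(r)L(\Omega)\le\kappa(r)L(\mathbb X).$$

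**Proof:** For (a), let $\Pi$ be the orthogonal projection onto the tangent space of $\mathbb X$. By (2), $f$ is concave or convex, with Lipschitz tangential gradient $\Pi\mathcal F$. Hence, for some $C$,
$$\|\Pi(\mathcal F(y)-\mathcal F(x))\|_2^2\le C\,\big|(y-x)'(\mathcal F(y)-\mathcal F(x))\big|.$$
For $C^2$ potentials, this is the inequality $\|Hv\|_2^2\le\|H\|_2|v'Hv|$ applied to the semidefinite Hessian averaged over $[x,y]$. The general case follows by mollifying in the relative interior and using continuity.

Proposition 1 now shows that $\Pi\dot u$ is square integrable. The error $v=\Pi(u-p)$ obeys $\dot v=-\mu v+(1-\gamma\nu)\Pi\dot u$, so it tends to zero. Every accumulation point then satisfies $x\in\mathfrak B(p)=\mathfrak B(\mathcal F(x))$.

For (b), fix $x^\circ\in\Omega$. By the Arzelà–Ascoli theorem, suitable time shifts of the solution converge locally uniformly to a pair $(\bar x,\bar p)$ defined on $\mathbb R$, with $\bar x(0)=x^\circ$ and
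$$\bar x(t)\in\Omega\cap\mathfrak B(\bar p(t)),\qquad\bar p(t)=\int_0^\infty\mu e^{-\mu s}\mathcal F(\bar x(t-s))\,ds.$$
Proposition 1 and (NS) give $\mathcal V(x(t),p(t))\to0$. Since $\dot x\ge-\alpha x+\beta\mathcal V$ entrywise, we obtain $\bar x(t)\ge e^{-\alpha(t-s)}\bar x(s)$ for $t\ge s$. Thus the support of $\bar x$ never shrinks, and $\|\bar x(t)-x^\circ\|\le1-e^{-\alpha|t|}$.

If $i$ and $l$ are in use at time $s$, then $\bar p_i=\bar p_l$ on $[s,\infty)$. Differentiating gives $\mathcal F_i(\bar x(s))=\mathcal F_l(\bar x(s))$, so $\bar x(s)$ is a restricted equilibrium.

The supports are nested and nonempty, so some strategy $i$ belongs to all of them. Along $\bar x$ we then have $\hat{\mathcal F}_j=\mathcal F_j-\mathcal F_i$, and for all $j$ and $t$,
$$0\ge\bar p_j(t)-\bar p_i(t)=\int_0^\infty\mu e^{-\mu s}\hat{\mathcal F}_j(\bar x(t-s))\,ds\ge\hat{\mathcal F}_j(x^\circ)-L(\Omega)\big(1-K(t)\big).$$
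Choosing $t$ to maximize $K$ finishes the proof. $\square$

### B. Attracting cycles

From now on, $\alpha>0$ and $\gamma\nu=0$. Theorem 1 confines long-run motion to states with tied payoffs, where cycles could be produced by a choice of tie-breaking. We require more than that.

**Definition 2.** Given a game and $p(0)$, a property holds **robustly** for a class of rules if, for every $\beta\ge0$ and every rule in the class, there is a nonempty relatively open set $U\subset\mathbb X$ such that *all* solutions with $x(0)\in U$ have the property.

Fix $h>0$ and an even $m\ge4$. Take $m$ **active** strategies, indexed modulo $m$, and a finite set $J$ of **dormant** strategies. Let
$$y(t)=\int_{-\infty}^t\alpha e^{-\alpha(t-s)}e_{\lfloor s/h\rfloor}\,ds.\tag{4}$$
This polygonal cycle has period $mh$ and satisfies $\dot y=\alpha(e_k-y)$ on $(kh,(k+1)h)$. The next lemma makes it attracting whenever the smoothed dormant payoffs stay negative along it.

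**Lemma 1.** Let $\varphi\in C^\infty(\mathbb R^n)$ vanish wherever all dormant coordinates vanish. For $j\in J$, let $\pi_j$ solve $\dot\pi_j=\mu\big(\partial_j\varphi(y(t))-\pi_j\big)$. Suppose that one of the following holds for some $c>0$.

- **(i)** $J=\{*\}$, $\pi_*(0)=0$, and $\pi_*(t)\le-c\min\{t,1\}$ for all $t\ge0$.
- **(ii)** $\pi_j(t)\le-c$ for all $j\in J$ and $t\ge0$.

Let $p(0)$ have active entries zero and dormant entries $\pi_j(0)$. Then there is $f\in C^\infty(\mathbb R^n)$, arbitrarily $C^2$-close to $\varphi$ and with $\nabla f=\nabla\varphi$ along $y$, such that in the game $\mathcal F=\nabla f$,
$$\|x(t)-y(t+t_0)\|\to0\quad\text{for some }t_0.$$
This holds robustly for well-behaved rules in case (i), and robustly for IPC–SEPT hybrids in case (ii).

**Proof:** We lay a spiral that approaches $y$ at a polynomial rate and place exponentially small payoffs along it. Best response follows small payoffs at full speed, while the continuous rule hardly reacts to them. Throughout, $k$ is large, and the constants in $O(\cdot)$ do not depend on $k$.

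*Step 1: The spiral.* Put $\Lambda=e^{\alpha h}$, $Z_j=(1+1/j)\Lambda^j$, and
$$N_k=\sum_{j=k-m}^{k-1}Z_j,\qquad v_k=\frac1{N_k}\sum_{j=k-m}^{k-1}Z_je_j,\qquad h_k=\frac1\alpha\ln\frac{N_{k+1}}{N_k}.$$
The path $x^k(\tau)=e_k+e^{-\alpha\tau}(v_k-e_k)$ reaches $v_{k+1}$ at $\tau=h_k$. Let $E_k$ be the segment $[v_k,v_{k+1}]$. Replacing $Z_j$ by $\Lambda^j$ gives the corners of $y$, so
$$v_k=y(kh)+O(1/k),\qquad\sum_{i=k}^l(h_i-h)=O(1/k)\quad\text{uniformly in }l\ge k.\tag{5}$$

We claim that, for some $c_1>0$,
$$d(E_k,E_l)\ge c_1k^{-3},\qquad l\ge k+2.\tag{6}$$
On the $k$-th side of $y$, the ratio $x_j/x_{j-1}$ equals $\Lambda$ for all $j\not\equiv k,k+1$. The product of all $m$ ratios is one. Hence nonadjacent sides are disjoint, and adjacent sides share only their corner. With (5), this proves (6) when $l-k\not\equiv0,\pm1\pmod m$.

In the remaining cases, $l\ge k+m-1$. On $E_k$ we have
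$$x_j/x_{j-1}=\Lambda(1-j^{-2}),\qquad k-m+2\le j\le k-1.$$
The index ranges for $E_k$ and $E_l$ contain congruent indices $j\le k-1$ and $\tilde\jmath\ge k+1$. The corresponding ratio differs between the two segments by at least $k^{-3}$. Active coordinates are bounded away from zero on the segments, so (6) follows.

*Step 2: The potential.* Choose $\lambda<1$ with $\lambda^3>e^{-h\min\{\alpha,\mu\}}$. Let $\sigma=\sum_{i=0}^{m-1}(-1)^ie_i$, and for $|\xi|<1$ set
$$\theta_k(\xi)=\frac1\alpha\ln\frac{1-(-1)^k\sigma'v_k}{1-(-1)^k\xi}.$$
Then $\theta_k(\sigma'x^k(\tau))=\tau$, so $\sigma'x$ serves as a clock. Near the cycle, $|\sigma'x|$ is bounded away from one.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,h/4]$ and to $0$ on $[3h/4,\infty)$. Define
$$A(\tau)=\chi(\tau)(1-e^{-\mu\tau}),\qquad B_k(\tau)=(1-\chi(\tau))(e^{\mu(h_k-\tau)}-1),$$
$$Q_k=A+\lambda^2B_k,\qquad W_k=A\,(e_k-e_{k-1})+\lambda^3B_k\,(e_k-e_{k+1}).$$
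The profile $Q_k$ will select the parity of the best response, and $W_k$ will select strategy $k$ within that parity. Both vanish at $0$ and at $h_k$, and for some $c_2>0$,
$$Q_k\ge A+\lambda^3B_k\ge c_2\min\{\tau,h_k-\tau\}\quad\text{on }[0,h_k].\tag{7}$$

The filter inputs that produce these profiles are $a_k=Q_k+\dot Q_k/\mu$ and $b_k=W_k+\dot W_k/\mu$. They satisfy
$$(a_k,b_k)=\begin{cases}(1,\ e_k-e_{k-1}),&\tau\le h/4,\\(-\lambda^2,\ \lambda^3(e_{k+1}-e_k)),&\tau\ge3h/4.\end{cases}\tag{8}$$
Define local potentials
$$f_k(x)=C_k+(-1)^k\lambda^{2k}\int_0^{\sigma'x}a_k(\theta_k(\xi))\,d\xi+\lambda^{3k}\,x'b_k(\theta_k(\sigma'x)).$$
Writing $\theta=\theta_k(\sigma'x)$, we have
$$\nabla f_k(x)=(-1)^k\lambda^{2k}\big(a_k(\theta)+O(\lambda^k)\big)\sigma+\lambda^{3k}b_k(\theta).\tag{9}$$
The error term vanishes where $b_k$ is locally constant. By (8), $\nabla f_k=\nabla f_{k+1}$ on a ball of fixed radius around $v_{k+1}$. Summing the mismatches from infinity, we choose $C_k=O(\lambda^{2k})$ so that $f_k=f_{k+1}$ on this ball.

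Let $\mathcal N_k=\{x:d(x,E_k)<k^{-4}\}$. Choose smooth cutoffs $\zeta_k$ that equal one on $\mathcal N_k$, are supported within $2k^{-4}$ of $E_k$, and have $j$-th derivatives $O(k^{4j})$. For large $k_1$, set
$$f=\varphi+\sum_{k\ge k_1}\zeta_k(1-\zeta_{k-1})f_k.$$
The series converges in every $C^j$ norm, and its $C^2$ norm tends to zero as $k_1\to\infty$.

By Step 1, only consecutive cutoffs overlap, and they do so inside the balls just described. Thus $f=\varphi+f_k$ on $\mathcal N_k$ for $k>k_1$. Letting $k\to\infty$ gives $\nabla f=\nabla\varphi$ along $y$. The potential $f$ does not depend on the rule.

*Step 3: The induction.* Fix $\beta$ and the rule. Let $k_0>k_1$ be a large multiple of $m$. Constants below may depend on $\beta$ and the rule, but not on $k_0$ or on the solution.

Let $z$ be the total dormant mass and $p^{\rm a}$ the active part of $p$. We divide time into stages $[T_k,T_{k+1}]$, $k\ge k_0$, with $T_{k_0}=0$. On stage $k$ we write
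$$p^{\rm a}=(-1)^k\lambda^{2k}Q\,\sigma+\lambda^{3k}W,$$
where the scalar $Q$ and the vector $W$ are specified below. We prove that stage $k$ lasts $h_k+O(k^{-7})$ and that, at time $T_k$,
$$\begin{gathered}|Q|\le k^{-8},\qquad|\sigma'(x-v_k)|\le k^{-7},\qquad\|W\|\le k^{-6},\\\|x-v_k\|\le k^{-5},\qquad z\le k^{-7}\lambda^{3k}.\end{gathered}\tag{10}$$
For $k=k_0$, these bounds hold with $Q=0$ and $W=0$ on a relatively open neighborhood $U$ of $v_{k_0}$.

Choose $\delta>0$ so small that, as long as $\|x(t)-y(t)\|\le\delta$, the filter equation gives
$$|p_j(t)-\pi_j(t)|\le\tfrac c2\min\{t,1\},\qquad j\in J.\tag{11}$$
Assume the claims up to time $T_k$, and put $\tau=t-T_k$. We derive the estimates that follow for as long as
$$\tau<2h,\qquad x\in\mathcal N_k,\qquad z<2k^{-7}\lambda^{3k},\qquad\|x(t)-y(t)\|<\delta.\tag{12}$$
As part of the induction, we show that each stage ends before (12) can fail. By (5) and the lengths of the earlier stages, $T_k=(k-k_0)h+O(1/k_0)$. Hence (12) holds at $T_k$.

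For active $i$ we have $\partial_i\varphi=O(z)$. Assigning the $\sigma$ term of (9) to $Q$ and all remaining active payoffs to $W$ defines these variables through
$$\dot Q=\mu(a_k(\theta)-Q)+O(\lambda^k),\qquad\dot W=\mu(b_k(\theta)-W)+O(k^{-7}).\tag{13}$$
Thus $Q$ and $W$ are bounded. Since they start from zero at $t=0$, we have $p^{\rm a}=O(\lambda^{2k}\min\{t,1\})$. By (11), no dormant strategy is a best response for $t>0$.

*Step 4: The continuous rule.* Moving the dormant mass to an active strategy and setting $p^{\rm a}=0$ gives a point where $\mathcal V$ vanishes, by (NS). Lipschitz continuity therefore gives $\mathcal V(x,p)=O(\lambda^{2k})$.

In case (i), (PC) gives $|p_*|\mathcal V_*\le(p^{\rm a})'\mathcal V$, so $\mathcal V_*\le O(\lambda^{4k})$ by (11). In case (ii), every dormant payoff is below $x'p$ and below every active payoff, so an IPC–SEPT hybrid moves no mass from active to dormant strategies. In both cases,
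$$\dot z\le-\alpha z+O(\lambda^{4k}).\tag{14}$$

*Step 5: One stage.* Since $\dot\theta$ is bounded, there is a fixed $\tau_0\in(0,h/4)$ such that $\theta\le h/4$ for $\tau\le\tau_0$. On that interval, $Q=1-e^{-\mu\tau}+O(k^{-8})$. We end the stage at the first $\tau_e\ge\tau_0$ at which $Q=k^{-9}$.

Whenever $Q\ge k^{-9}$, all optimal strategies have the parity of $k$, and hence $\dot\theta=1+O(\lambda^{2k})$. This covers the stage except for an initial interval of length $O(k^{-8})$. Let $\theta_0=O(k^{-7})$ be the initial value of $\theta$. Integrating, and then using (13), we obtain
$$\begin{aligned}\theta&=\theta_0+\tau+O(k^{-8}),\\Q&=Q_k(\theta_0+\tau)-e^{-\mu\tau}Q_k(\theta_0)+O(k^{-8}),\\W&=W_k(\tau)+e^{-\mu\tau}W(T_k)+O(k^{-7}).\end{aligned}\tag{15}$$

In particular, $Q=Q_k(\tau)+O(k^{-7})$. The function $Q_k$ satisfies (7) and crosses zero at $h_k$ with slope $-\mu\lambda^2$. The stage therefore cannot continue beyond $h_k+O(k^{-7})$, and it cannot end before $h_k-O(k^{-7})$.

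Among strategies with the parity of $k$, the only nonzero entry of $W_k$ is $A+\lambda^3B_k$, at strategy $k$. By (7) and (15), $\mathfrak B(p)=\{e_k\}$ outside a set of times of measure $O(k^{-6})$. Consequently,
$$x=x^k(\tau)+e^{-\alpha\tau}\big(x(T_k)-v_k\big)+O(k^{-6}).\tag{16}$$
This gives $d(x,E_k)=O(k^{-5})$ and $\|x(t)-y(t)\|=O(1/k_0)$. Together with (14), these estimates keep every condition in (12) strict. So the stage does end, at $\tau_e=h_k+O(k^{-7})$.

*Step 6: Contraction.* Put $\tau=\tau_e$ in (15) and expand $Q_k$ at $0$ and $h_k$, where its slopes are $\mu$ and $-\mu\lambda^2$. This gives
$$\theta-h_k=-\lambda^{-2}e^{-\mu h_k}\theta_0+O(k^{-8}).$$
The slope of $\theta_k^{-1}$ at $h_k$ is $e^{-\alpha h_k}$ times its slope at $0$. Passing to stage $k+1$ replaces $(Q,W)$ by $(-\lambda^{-2}Q,\lambda^{-3}W)$. At $T_{k+1}$, the estimates (14)–(16) therefore give $|Q|=\lambda^{-2}k^{-9}$ and
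$$\begin{aligned}|\sigma'(x-v_{k+1})|&\le\big(\lambda^{-2}e^{-(\alpha+\mu)h}+o(1)\big)k^{-7},\\\|W\|&\le\big(\lambda^{-3}e^{-\mu h}+o(1)\big)k^{-6},\\\|x-v_{k+1}\|&\le\big(e^{-\alpha h}+o(1)\big)k^{-5},\\\lambda^{-3(k+1)}z&\le\big(\lambda^{-3}e^{-\alpha h}+o(1)\big)k^{-7}.\end{aligned}$$
All four leading factors are less than one. Thus (10) holds at $k+1$ when $k_0$ is large, which completes the induction. Finally, $T_k-kh$ converges by (5) and the stage lengths, so (16) gives the asserted convergence. $\square$

### C. Lower bounds

**Theorem 2.** Let $\alpha,\mu,\eta>0$ and $\gamma\nu=0$. Each of the following holds in some game with a $C^\infty$ potential. In (a) and (b), the number of strategies depends on $\alpha$, $\mu$ and $\eta$.

- **(a)** With $p(0)=0$, and robustly for well-behaved rules,
$$L(\Omega)\le1,\qquad\limsup_{t\to\infty}\Gamma(x(t))\ge\kappa(r)-\eta.$$
- **(b)** With a suitable nonzero $p(0)$, and robustly for IPC–SEPT hybrids,
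$$L(\Omega)\le1,\qquad\liminf_{t\to\infty}\Gamma(x(t))\ge\kappa(r)-\eta.$$
- **(c)** With five strategies and $p(0)=0$, and robustly for well-behaved rules,
$$\limsup_{t\to\infty}\Gamma(x(t))\ge\vartheta(r)\kappa(r)L(\mathbb X)>0,$$
where $\inf_{r>0}\vartheta(r)>0$ and $\vartheta(r)\to1$ as $r\to0$.

**Proof:** For (a) and (b), put $P=mh$. We write $o(1)$ for terms that vanish, uniformly in the time variables, as $h\to0$ and $P\to\infty$.

Suppose $0\le t-s\le P/2$, and consider the strategies $k$ with $[kh,(k+1)h]\subset[s,t]$. By (4), their total mass is at least $1-e^{-\alpha(t-s)}-2\alpha h$ in $y(t)$, and at most $e^{-\alpha P/2}$ in $y(s)$. By symmetry and periodicity, for all $s$ and $t$,
$$\|y(t)-y(s)\|\ge1-\sum_{l\in\mathbb Z}e^{-\alpha|t-s-lP|}-o(1).\tag{17}$$

Let $g^s$ be a mollification of $x\mapsto\kappa(r)-\eta/2-\|x-y(s)\|$ with uniform error at most $h$. It is smooth and $1$-Lipschitz. Its periodic smoothed value along $y$ satisfies
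$$\begin{aligned}\bar g^s(t)&:=\int_0^\infty\mu e^{-\mu\tau}g^s(y(t-\tau))\,d\tau\\&\le\kappa(r)-\frac\eta2-1+\sum_{l\in\mathbb Z}K(t-s-lP)+o(1)\le-\frac\eta2+o(1).\end{aligned}$$
Here we used (17), (3), and the exponential decay of $K$ at $\pm\infty$.

For (a), take one dormant strategy, $\varphi(x)=x_*g^{P/2}(x)$, and $\pi_*(0)=0$. On $[0,P/4]$, (17) gives $g^{P/2}(y(t))\le-\eta/2$, so $\pi_*(t)\le-\frac\eta2(1-e^{-\mu t})$. For $t\ge P/4$,
$$\pi_*(t)=\bar g^{P/2}(t)-e^{-\mu t}\bar g^{P/2}(0)\le-\eta/4.$$
Lemma 1(i) applies, and $\Omega$ is the cycle. On it, the excess payoffs are $g^{P/2}$ for the dormant strategy and zero for the others. Hence $L(\Omega)\le1$ and $\Gamma(y(P/2))\ge\kappa(r)-\eta/2-h$.

For (b), take $m$ dormant strategies, one for each $s_j\in\{0,h,\dots,(m-1)h\}$. Apply Lemma 1(ii) with $\varphi(x)=\sum_{j\in J}x_jg^{s_j}(x)$ and $\pi_j=\bar g^{s_j}$. Again $L(\Omega)\le1$. Every point of the cycle is within $\alpha h$ of some $y(s_j)$, so $\Gamma\ge\kappa(r)-\eta/2-(1+\alpha)h$ on the whole cycle. Taking $h$ small proves both parts.

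For (c), put $m=4$, $w=\min\{\sqrt r,1/8\}$, and
$$M=\inf_{t\in\mathbb R}\int_0^\infty e^{-s}\min\{w,\ (1-2w)r|t-s|\}\,ds\in(0,w].$$
Set $\varepsilon=wM$ and $b=w-M+\varepsilon$. Choose a smooth $G$ with
$$0\le G(v)\le[w-|v-w|]_+,\qquad|\dot G|\le1,\qquad G(w)\ge w-\varepsilon.$$
Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $0$ below $1/4$ and $1$ above $1/2$, and let
$$\varphi(x)=\frac{\omega(x_0)}2\int_{x_1-x_*}^{x_1+x_*}G(v)\,dv-bx_*.$$
On the cycle, the dormant payoff is $\omega(y_0)G(y_1)-b$.

Now let $o(1)$ refer to $h\to\infty$. The cycle behaves as follows over one period.

- On $[0,h]$, $y_1=o(1)$.
- On $[h,2h]$, $y_1=1-e^{-\alpha(t-h)}+o(1)$ and $y_0=1-y_1+o(1)$.
- On $[2h,4h]$, $\omega(y_0)=0$.

Define $t_1$ by $1-e^{-\alpha(t_1-h)}=w$. The function $1-e^{-\alpha(t-h)}$ crosses $[0,2w]$ at speed at least $\alpha(1-2w)$. Hence, on $[0,4h]$,
$$\omega(y_0)G(y_1)\le\big[w-\alpha(1-2w)|t-t_1|\big]_++o(1).$$

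By the definition of $M$, the smoothed value of one such pulse is at most $w-M$. The pulses are $4h$ apart, so with $\pi_*(0)=0$ we get $\pi_*(t)\le-\varepsilon+o(1)$ for $t\ge h$. On $[0,h]$ we have $\pi_*(t)\le-\frac b2(1-e^{-\mu t})$. Lemma 1(i) therefore applies for large $h$, and
$$\Gamma(y(t_1))\ge w-\varepsilon-b-o(1)\ge(1-3w)M.$$

It remains to bound $L(\mathbb X)$. The derivative of $\hat{\mathcal F}_j$ along a tangent vector $v$ with $\|v\|=1$ is
$$(e_j-x)'\nabla^2f(x)\,v-v'\nabla f(x).$$
Take $f$ within $w$ of $\varphi$ in $C^2$, and put $q_\pm=e_1\pm e_*$. With absolute constants, $\nabla f=O(w)$ and
$$\nabla^2f=\frac{\omega(x_0)}2\Big(\dot G(q_+'x)\,q_+q_+'-\dot G(q_-'x)\,q_-q_-'\Big)+O(w).$$
Wherever $\dot G(q_\pm'x)\ne0$, we have $|q_\pm'x|\le2w$, and hence $|(e_j-x)'q_\pm|\le1+2w$. Also,
$$|q_+'v|+|q_-'v|=2\max\{|v_1|,|v_*|\}\le2.$$
Thus $L(\mathbb X)\le1+Cw$ for an absolute $C$. It is positive because the dormant excess payoff is not constant. The inequality in (c) follows with
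$$\vartheta(r)=\frac{(1-3w)M}{(1+Cw)\,\kappa(r)}.$$

As $r\to0$, the infimum defining $M$ can be restricted to a fixed compact interval, and
$$M/r\to\min_t\int_0^\infty e^{-s}|t-s|\,ds=\ln2.$$
So $\vartheta(r)\to1$. For $r$ bounded away from zero, $M$ is bounded away from zero and $\kappa\le1$. Hence $\inf\vartheta>0$. $\square$

Generic perturbations restore Nash learning, but not within any uniform time.

**Corollary 1.** Let $\mathcal F$ be the game of Theorem 2(c), let $\Gamma^*$ be the largest Nash gap on its cycle, and let the (EDIM) be δ-passive. For almost every $v\in\mathbb R^5$, all solutions in the game $\mathcal F+v$ converge to Nash equilibria. However, fix $x(0)\in U$, $p(0)=0$, $T>0$ and $\epsilon<\Gamma^*$. For all sufficiently small $v$, every solution has Nash gap above $\epsilon$ at some time after $T$.

**Proof:** By Sard's theorem, for almost every $v$, the function $f(x)+v'x$ has only nondegenerate critical points on the affine hull of each face. There are then finitely many restricted equilibria. Since $\Omega$ is connected, Theorem 1(b) shows that it is a single point. Thus $L(\Omega)=0$, and that point is a Nash equilibrium.

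If the second claim failed, there would be $v^l\to0$ and solutions whose gaps are at most $\epsilon$ after time $T$. The inclusion is upper semicontinuous with compact convex values, so a subsequence converges locally uniformly to a solution for $\mathcal F$ [13]. This solution approaches the cycle while its gap stays at most $\epsilon$, a contradiction. $\square$

**Remark 2.** Lemma 1 and Theorem 1 of [4] also assert that $d(x(t),\mathfrak B(p(t)))\to0$. This assertion needs correction. In the middle of each stage above, $\mathfrak B(p)$ is a single vertex, while $x$ stays away from all vertices. The hypotheses of [4] hold here, for instance with $\beta=0$. The argument in [4] requires upper semicontinuity of $d(x,\mathfrak B(p))$, which fails at ties. What it does prove is that every accumulation point satisfies $x\in\mathfrak B(p)$. The integral bound in [4] and the Nash convergence for $\alpha=0$ are unaffected.

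## VI. Numerical Example

We give a five-strategy instance that can be checked by hand. Let $\alpha=\mu=1$, $m=4$ and $h=\ln2$, so that $y(0)=(1,2,4,8,0)'/15$. Start from the affine game with potential
$$\varphi(x)=x_*\big(x_2-\tfrac13\big).$$
The share $y_2$ falls from $4/15$ to $1/15$ on $[0,2h]$, rises to $8/15$ at $3h$, and returns to $4/15$ at $4h$.

The function $S=\pi_*+1/3$ solves $\dot S=y_2-S$ with $S(0)=1/3$. It decreases on $[0,2h]$, with initial slope $-1/15$, and has no interior maximum on $[2h,3h]$. Direct integration gives, for $0\le\tau\le h$,
$$S(3h)=\tfrac18\big(\tfrac{13}3-\tfrac{16}5\ln2\big)<0.265,\qquad S(3h+\tau)=e^{-\tau}\big(S(3h)+\tfrac8{15}\tau\big)<0.323.$$
By comparison, $S<0.323$ in all later periods, so Lemma 1(i) applies.

An arbitrarily $C^2$-small smooth perturbation of $\varphi$ therefore has
$$\limsup_{t\to\infty}\Gamma(x(t))=\tfrac8{15}-\tfrac13=\tfrac15,$$
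robustly for well-behaved rules. The dormant strategy becomes strictly best in every period, yet its share tends to zero. Here $L(\Omega)=1$, and the bound of Theorem 1 is $\kappa(1)\approx0.393$. Under Smith's rule alone, with $\alpha=0$, every trajectory in the same game approaches the Nash equilibria.

## VII. Conclusions

For δ-passive dynamics in potential games with smoothed payoffs, the worst long-run Nash gap over games of all sizes is exactly $\kappa(\alpha/\mu)$ per unit of $L(\Omega)$. It vanishes when best response is absent, as in [4], and in the limit of no smoothing. For every positive ratio $\alpha/\mu$, no well-behaved continuous rule removes it.

Two questions remain open. With $L(\mathbb X)$ in place of $L(\Omega)$, we have determined the constant only up to an absolute factor and asymptotically as $\alpha/\mu\to0$. We also do not know whether such attracting cycles exist for analytic potentials.
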